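# Stacked Fourier Embeddings Do Not Collapse in the High-Frequency Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A layer of cosine neurons represents a shift-invariant kernel, and a stack of such layers represents a composition of kernels. We determine when one stack can imitate another at high frequency. Fix a generic cosine network, multiply its hidden weights by $R$, and draw inputs from any distribution with a density. We compute the limit, as $R\to\infty$, of the least squared error attainable by a second cosine network of any fixed architecture, with skip connections and unrestricted real weights. If the second network has fewer cosine layers, then in this limit it does no better than chance, whatever its fixed width. This gives a strict depth hierarchy at every depth. The proof gives no rate of convergence.

## 1 Introduction

Bochner's theorem describes a shift-invariant kernel by a distribution of frequencies. Sampling that distribution gives a finite Fourier embedding [12]. Training the frequencies gives the *continuous kernel learning* of Moeller et al. [11], in which the kernel is a layer of cosine neurons.

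Once a kernel is a layer, it can be stacked. Moeller et al. asked whether stacking helps. They found no significant gain from a second cosine layer, and offered a possible reason: a composition of kernels is again a kernel, so one trained layer might do the work of two.

It is hard to prove that a layer cannot be removed, because a learned frequency can be any real number. One cosine neuron with unrestricted frequency has infinite VC-dimension [11], and two stacked neurons can approximate arbitrary values on any finite subset of an interval [21]. Arguments that count oscillations or labelings therefore do not apply.

In this paper we answer the question for every pair of architectures, in the limit of narrow kernels. A generic *teacher* network has its hidden weights multiplied by $R$. A *student* of fixed size then chooses its weights freely, knowing the teacher. For inputs with a density and $R\to\infty$, we prove the following.

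- We give an exact formula for the least squared error of a student built from affine, product and cosine gates (Theorem 1).
- A student with fewer cosine layers than the teacher predicts at chance, even if it also has threshold or ReLU gates. So does a student of equal depth that is short of a single neuron in any layer below the last (Theorem 2 and Corollary 2).
- For every $L$, the number of neurons that $L$ layers need to imitate a chain of $L+1$ neurons is unbounded (Corollary 1). Using a kernel machine of bounded norm as the last layer does not help (Corollary 3).

The order of limits matters: for fixed $R$, one sufficiently wide layer approximates the teacher. We do not bound how large $R$ must be for a given student size.

### 1.1 Technical Overview

Consider a sequence of students of fixed size. Their weights may diverge at unrelated rates, and their neurons may cancel to any precision. We show that the sequence still has a simple form. There is a finite *tower* of rapidly turning phases, at most one per cosine neuron, which become independent and uniform modulo $2\pi$. After rescaling, every gate converges to an analytic function of the input and these phases.

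Two facts drive this normal form. Rings of convergent power series are Noetherian, so a cancellation always leaves an analytic leading term. Also, an analytic function of fast phases must itself change quickly, so the network cannot build a fine staircase.

We then add the teacher to the student's tower. The teacher multiplies each layer's output by $R$. A tower that contains a phase from one teacher layer must therefore contain all phases of the preceding layers, at strictly lower levels. Counting dimensions over $\mathbb Q$ turns this into a constraint on the student's architecture. Top-layer phases that the tower misses are uncorrelated with the student.

## 2 Prior Work on Stacked Cosine Layers

### 2.1 Layered Kernels

Zhuang et al. [22] learn two-layer combinations of kernels, and Lu et al. [10] compose random Fourier embeddings. At infinite width a composition can collapse. If $\varphi$ is the feature map of a shift-invariant kernel, then $\|\varphi(x)-\varphi(x')\|$ depends only on $x-x'$, so a Gaussian kernel applied to $\varphi$ is again shift-invariant. Our results concern the finite embeddings that are sampled and trained.

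### 2.2 Networks with Unrestricted Frequencies

The closest work is Yarotsky's. He showed that a single fixed architecture with activations $\sin$ and $\arcsin$ approximates every continuous function [20], so our theorems would fail if students had $\arcsin$ gates. He later studied fixed-size networks with sines alone [21]. He proved that they are not universal when they have one hidden layer, or two hidden layers with one neuron in the second, and conjectured non-universality in general. That statement follows from Corollary 1. A depth hierarchy asks for more, since the hard function must itself be a small network with only one additional layer.

## 3 Stacked Fourier Embeddings

### 3.1 Teachers and Students

**Definition 1.** Fix widths $D=(D_1,\dots,D_L)$, put $D_0=d$, and fix matrices $W_\ell\in\mathbb R^{D_\ell\times D_{\ell-1}}$ and a nonzero $a\in\mathbb R^{D_L}$ with $|a_1|\ge|a_2|\ge\cdots$. The *teacher* $f_R:\mathbb R^d\to\mathbb R$ is given by
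$$F_0=x,\qquad \Phi_\ell=R\,W_\ell F_{\ell-1}+b_\ell,\qquad F_\ell=\cos\Phi_\ell,\qquad f_R=a\cdot F_L .$$
The biases $b_\ell$ are arbitrary and may depend on $R$. The teacher is *generic* if the entries of each column of each $W_\ell$ are linearly independent over $\mathbb Q$.

Equivalently, $W_\ell^\top q$ has no zero coordinate whenever $q$ is a nonzero rational vector. This holds almost surely if the rows are drawn independently from distributions with densities. For example, Gaussian rows give stacked random Fourier embeddings of Gaussian kernels with length scale of order $1/R$.

**Definition 2.** A *student* is a feed-forward circuit. Each gate is an input coordinate, an affine combination of earlier gates with arbitrary real coefficients, a product of two earlier gates, or the cosine of an earlier gate. The student has *shape* $E=(E_1,\dots,E_K)$ if its cosine gates can be assigned to layers $1,\dots,K$, at most $E_t$ to layer $t$, so that layers strictly increase along every directed path.

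Let $\mathcal C(E,M)$ be the students of shape $E$ with at most $M$ gates. Let $\mathcal C^+(E,M)$ be the larger class that also allows threshold gates $\mathbf 1[u>0]$.

An ordinary cosine network with widths $E$ has shape $E$, with or without skip connections. The class $\mathcal C^+$ includes ReLU gates $u\,\mathbf 1[u>0]$.

Pack the teacher's layers greedily into the student's. Put $t_0=0$, and for $1\le\ell<L$ let $t_\ell$ be the least $t\le K$ with $E_{t_{\ell-1}+1}+\dots+E_t\ge D_\ell$. The room left for the last layer is
$$k(D,E)=\min\Big\{D_L,\ \sum_{t>t_{L-1}}E_t\Big\}.$$
If some $t_\ell$ does not exist, put $k(D,E)=0$.

### 3.2 Approximation Bounds

Let the teacher be generic, and let $x$ have any distribution with a density on $\mathbb R^d$. The distribution, $W_\ell$, $a$, $E$ and $M$ stay fixed as $R\to\infty$.

**Theorem 1.** *If $M\ge d+2\sum_{\ell=1}^L D_\ell+1$, then*
$$\lim_{R\to\infty}\ \inf_{g\in\mathcal C(E,M)}\mathbb E\,(f_R-g)^2=\frac12\sum_{j>k(D,E)}a_j^2 .$$

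So in the limit, nothing improves on copying the teacher's first $L-1$ layers together with as many of its heaviest top neurons as will fit.

**Theorem 2.** *If $k(D,E)=0$, then for every $M>d$,*
$$\inf_{g\in\mathcal C^+(E,M)}\mathbb E\,(f_R-g)^2\to\frac12\|a\|_2^2,
\qquad
\sup_{g\in\mathcal C^+(E,M)}\Big|\Pr\big(\mathbf 1[g>0]=\mathbf 1[f_R>0]\big)-\frac12\Big|\to0 .$$

These are the limiting errors of the zero function and of a coin flip.

**Corollary 1.** *Fix $L$, $M$ and $\varepsilon>0$, and let $x$ be uniform on $[0,1]$. For all large $R$, the sign of the chain $\cos(R\cos(\cdots R\cos(Rx)\cdots))$ with $L+1$ cosines is predicted with accuracy at most $\frac12+\varepsilon$ by every student with at most $M$ gates, thresholds allowed, and at most $L$ cosine gates on any path.*

*Proof.* The chain is generic. The student has shape $(M,\dots,M)$ with $L$ entries, for which $k=0$. □

**Corollary 2.** *The conclusions of Theorem 2 hold for students with at most $D_1+\dots+D_{L-1}$ cosine gates, in any arrangement. They also hold if $E$ has $L$ layers and $E_\ell<D_\ell$ for some $\ell<L$.*

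*Proof.* In the first case, give each cosine gate its own layer. In the second, $t_\ell\ge\ell+1$ and hence $t_{L-1}\ge L$, if these exist. Either way $k=0$. □

**Corollary 3.** *Fix $M$, $B$ and a shape $E$ with at most $L-2$ layers. Let $u(x)$ be any vector of gate values of a circuit in $\mathcal C^+(E,M)$. Let $h$ have norm at most $B$ in the Hilbert space of any continuous shift-invariant kernel with diagonal value $1$. Then $\mathbb E\,(f_R-h\circ u)^2\ge\frac12\|a\|_2^2-o(1)$, uniformly in $u$, $h$ and the kernel.*

*Proof.* Let $g=\cos(\omega\cdot u+\beta)$ and $c=\mathbb E f_Rg$. The student $cg$ has at most $L-1$ layers, and $\mathbb E(f_R-cg)^2\le\mathbb Ef_R^2-c^2$. We show below that $\mathbb Ef_R^2\to\frac12\|a\|_2^2$. Theorem 2 then gives $c\to0$ uniformly in $u,\omega,\beta$. By Bochner's theorem and Cauchy–Schwarz, $h\circ u$ is a mixture of such functions $g$ with total weight at most $B$. Hence $\mathbb E[f_R\,h\circ u]\to0$ uniformly. □

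**Reduction to one variable.** Take any sequence $R_\nu\to\infty$, with teachers $f_\nu$ and students $g_\nu$. Fixing $x_2,\dots,x_d$ changes only the teacher's first biases and preserves the student's shape. Restricting $x_1$ to $[-\rho,\rho]$ and rescaling preserves genericity and adds one gate.

It therefore suffices to take $d=1$ and a probability density $p$ on $[-1,1]$, and to prove
$$\liminf\int(f_\nu-g_\nu)^2p\ \ge\ \frac12\sum_{j>k}a_j^2\quad\text{for the students of either theorem,}\tag{1}$$
$$\int\mathbf 1\big[\mathbf 1[g_\nu>0]=\mathbf 1[f_\nu>0]\big]\,p\to\frac12\quad\text{if }k=0,\tag{2}$$
$$\int\Big(\sum_{j\in J}a_j\cos\Phi_{L,j}\Big)^2p\to\frac12\sum_{j\in J}a_j^2\quad\text{for every }J.\tag{3}$$
Indeed, we can integrate over $x_2,\dots,x_d$, using Fatou's lemma for (1) and dominated convergence for (2) and (3), and then let $\rho\to\infty$. The upper bounds on squared error follow from (3), using the copying student, or the zero student when $k=0$.

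### 3.3 Towers of Phases

Fix an arbitrary nonprincipal ultrafilter on the indices $\nu$. From now on, limits and the symbols $O$ and $o$ are taken along it, and statements need only hold on a set of indices that belongs to it. Every bounded real sequence then converges. For any two positive sequences, either one is $o$ of the other or they have the same order, written $\asymp$. Proving (1)–(3) along every such ultrafilter proves them in the ordinary sense.

We usually omit $\nu$. There are finitely many wiring diagrams and layer assignments, so we may assume that all students in the sequence share one.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with Haar probability measure $d\theta$, and let $X_r=[-1,1]\times\mathbb T^r$. We write $\|\cdot\|$ for the supremum norm.

**Definition 3.** A sequence $G$ of functions on $X_r$ is *tame* if
$$G_\nu(x,\theta)=\lambda_\nu A(x,\theta,\xi_\nu),\qquad \lambda_\nu\in\mathbb R,\quad \xi_\nu\in\mathbb R^n,\quad\xi_\nu\to0 .$$
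Here $n$ and $A$ do not depend on $\nu$. The function $A$ is real at real arguments and holomorphic in a complex neighborhood of $\{x\in\mathbb C:|x|\le1\}\times\mathbb T^r\times\{0\}$.

Tame sequences are closed under multiplication by scalar sequences, products, partial derivatives, and averaging over any of the $\theta_j$. They are also closed under sums. If $|\lambda'|\le|\lambda|$ and $\lambda\neq0$, write $\lambda A+\lambda'A'=\lambda(A+(\lambda'/\lambda)A')$, and treat $\lambda'/\lambda$ minus its limit as a new coordinate of $\xi$.

**Definition 4.** A *tower* $\mathcal T$ consists of *phases* $\phi_1,\dots,\phi_r$, each a sequence of real functions on $[-1,1]$. Its *orbit* is $z(x)=(x,\phi(x)\bmod2\pi)\in X_r$. Each phase has a *level*, which is a positive integer, and a *speed*, which is a positive sequence $S_j\to\infty$. Two speeds are either identical or one is $o$ of the other. We require two conditions.

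1. Each $\phi_j=\Gamma_j\circ z$, where $\Gamma_j$ is tame and depends only on $x$ and on variables $\theta_i$ that have both lower level and speed $o(S_j)$.
2. Define $\mathcal D=\partial_x+\sum_jV_j\partial_{\theta_j}$, where $V_j=\mathcal D\Gamma_j$ is defined recursively. Then $V_j/S_j$ converges uniformly to an analytic function $\alpha_j$, and the $\alpha_j$ belonging to any one speed are linearly independent over $\mathbb Q$.

By the chain rule, $(G\circ z)'=(\mathcal DG)\circ z$. Each $V_j$ is tame and depends only on $x$ and on slower variables of lower level. So the phases of level at most $t$ form a tower $\mathcal T_{\le t}$, and the phases below any given speed also form a tower.

A sequence is *tame over $\mathcal T$* if it equals $G\circ z$ with $G$ tame. Write $u\sim v$ if $u-v$ has bounded oscillation, that is, if $\sup(u-v)-\inf(u-v)=O(1)$. Let $\langle\mathcal T\rangle$ be the $\mathbb Q$-vector space of sequences $u$ such that $u\sim q\cdot\phi$ for some fixed $q\in\mathbb Q^r$.

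We derive the theorems from six lemmas. The first three describe students and are proved in Section 4.

**Lemma 1.** *Every nonzero tame $G$ has a representation with $\lambda>0$ and $A_0=A(\cdot,\cdot,0)\not\equiv0$. In particular, $G/\lambda\to A_0$ uniformly together with its derivatives, $\|G\|\asymp\lambda$, and each partial derivative of $G$ has norm $O(\|G\|)$.*

**Lemma 2.** *The orbit of a tower is equidistributed: for every density $p$ and every continuous $h$ on $X_r$,*
$$\int (h\circ z)\,p\,dx\to\iint h(x,\theta)\,p(x)\,dx\,d\theta .$$

As with any weak convergence, this extends to bounded $h$ that are continuous almost everywhere.

**Lemma 3.** *For every sequence of students in $\mathcal C(E,M)$, there is a tower with levels at most $K$, and with at most $E_t$ phases of level $t$, over which every gate is tame.*

The other three describe the teacher and are proved in Section 5.

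**Lemma 4.** *The teacher's phases $\Phi_{\ell,j}$ form a tower.*

**Lemma 5.** *Let $\mathcal T$ be a tower, and let $q\in\mathbb Z^{D_L}$ satisfy $q\cdot\Phi_L\notin\langle\mathcal T\rangle$. Then $\int e^{iq\cdot\Phi_L}(h\circ z)\,p\to0$ for every continuous $h$.*

**Lemma 6.** *If $\mathcal T$ has levels at most $K$ and at most $E_t$ phases of level $t$, then the space $\mathcal Q=\{q\in\mathbb Q^{D_L}:q\cdot\Phi_L\in\langle\mathcal T\rangle\}$ has dimension at most $k(D,E)$.*

*Proof of Theorem 1.* Lemmas 2 and 4 give (3). For (1), take the tower of Lemma 3. Let $J$ be the set of $j$ with $\Phi_{L,j}\notin\langle\mathcal T\rangle$, and put $f^J=\sum_{j\in J}a_j\cos\Phi_{L,j}$. By Lemma 6, $J$ omits at most $k$ indices.

If $g\ne0$, Lemma 1 gives $g=\lambda(A_0\circ z+o(1))$. A nonzero analytic function vanishes only on a null set, so $\int g^2p\asymp\lambda^2$ by Lemma 2. If $\lambda\to\infty$, the error diverges because $f$ is bounded. Otherwise Lemma 5 gives $\int gf^Jp\to0$, which also holds if $g=0$.

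By Lemmas 2 and 4, both $\int ff^Jp$ and $\int(f^J)^2p$ tend to $\frac12\sum_{j\in J}a_j^2$. Applying Cauchy–Schwarz to $\int(f-g)f^Jp$ gives
$$\lim\int(f-g)^2p\ \ge\ \frac12\sum_{j\in J}a_j^2\ \ge\ \frac12\sum_{j>k}a_j^2 .\qquad\square$$

*Proof of Theorem 2.* Fix an assignment $s$ of bits to the threshold gates. Replacing those gates by the constants $s$ gives a threshold-free student $g_s$ of shape $E$. Let $\Omega_s$ be the set of inputs on which the original thresholds take the values $s$. On this set $g=g_s$. By induction on the gates, $x\in\Omega_s$ exactly when each former threshold input $u$, evaluated in $g_s$, has the value of $\mathbf 1[u>0]$ that $s$ prescribes.

Take the tower of Lemma 3 for $g_s$. Lemma 6 gives $\mathcal Q=0$. By Lemmas 2 and 5, the pair $(z,\Phi_L\bmod2\pi)$ is then equidistributed in $X_r\times\mathbb T^{D_L}$.

Each gate $u$ of $g_s$ is either zero or of the form $\lambda(A_0\circ z+o(1))$, with $\lambda>0$ and $A_0\ne0$ almost everywhere. In the latter case, $\mathbf 1[u>0]$ agrees with $\mathbf 1[A_0>0]\circ z$ outside a set of vanishing measure. Up to such sets, therefore, $\mathbf 1_{\Omega_s}$ and $\mathbf 1[g_s>0]$ are fixed functions of $z$ that are continuous almost everywhere.

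For uniform $\theta$, the number $a\cdot\cos\theta$ is positive with probability $\frac12$, since adding $\pi$ to every coordinate negates it. So in the limit the two predictions agree on half the mass of $\Omega_s$. Summing over the finitely many $s$ proves (2).

For (1), we claim that
$$\int_{\Omega_s}(f-g_s)^2p\ \ge\ \int_{\Omega_s}f^2p-o(1).$$
This is immediate if $g_s=0$ or the mass of $\Omega_s$ tends to zero. Otherwise $\int_{\Omega_s}g_s^2p\asymp\lambda^2$, where $\lambda$ is the scale of $g_s$. If $\lambda\to\infty$, the left side diverges. If $\lambda$ is bounded, joint equidistribution gives $\int_{\Omega_s}fg_s\,p\to0$. This proves the claim. Sum over $s$ and apply (3). □

## 4 From a Student to a Tower

### 4.1 Leading Terms

We use the fact that the ring of holomorphic germs at $0\in\mathbb C^n$ is Noetherian, together with division with bounds.

**Theorem 3 (Cartan; see [9, Ch. II, §D]).** *Let $c_1,\dots,c_s$ be holomorphic on a neighborhood $U$ of $0\in\mathbb C^n$. There are a polydisc $U'\subset U$ centered at $0$ and a constant $C$ with the following property. Every bounded holomorphic $c$ on $U$ whose germ lies in the ideal $(c_1,\dots,c_s)$ equals $\sum_ic_i\beta_i$ on $U'$, with $\beta_i$ holomorphic and $\sup_{U'}|\beta_i|\le C\sup_U|c|$.*

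*Proof of Lemma 1.* Expand $A=\sum_\kappa c_\kappa(\xi)e_\kappa(x,\theta)$ in the real basis of functions $x^j\cos(m\cdot\theta)$ and $x^j\sin(m\cdot\theta)$. Put $|\kappa|=j+\|m\|_1$. Cauchy's estimates give $|c_\kappa|\le Ce^{-\delta|\kappa|}$ on a fixed neighborhood of $0$, for some $\delta>0$.

Finitely many coefficients $c_{\kappa_1},\dots,c_{\kappa_s}$ generate the ideal of all the $c_\kappa$. By Theorem 3, on a fixed polydisc,
$$c_\kappa=\sum_ic_{\kappa_i}\beta_{\kappa,i},\qquad|\beta_{\kappa,i}|\le C'e^{-\delta|\kappa|}.$$
For the generators themselves, take $\beta_{\kappa_j,i}$ to be $1$ if $i=j$ and $0$ otherwise. Averaging $\beta(\xi)$ with $\overline{\beta(\bar\xi)}$ makes every $\beta_{\kappa,i}$ real at real points. The series $B_i=\sum_\kappa\beta_{\kappa,i}e_\kappa$ converge on a neighborhood of the kind required in Definition 3, and $A=\sum_ic_{\kappa_i}B_i$.

Put $\lambda'_\nu=\max_i|\lambda_\nu c_{\kappa_i}(\xi_\nu)|$, which is positive because $G\ne0$. The vectors $u_\nu=(\lambda_\nu c_{\kappa_i}(\xi_\nu)/\lambda'_\nu)_i$ converge to some $u\ne0$. With $u_\nu-u$ as additional parameters,
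$$G_\nu=\lambda'_\nu\sum_iu_{\nu,i}B_i(\cdot,\cdot,\xi_\nu)$$
is a tame representation. At parameter zero, the coefficient of $e_{\kappa_i}$ in the sum is $u_i$. So the leading term is nonzero. □

If $B$ is tame and bounded, its scale in Lemma 1 converges and can be absorbed into the parameters. The same is true of any real sequence $c$ taken modulo $2\pi$. Hence, for every fixed $m\in\mathbb Z^r$,
$$\cos(m\cdot\theta+c+B)\ \text{ is tame.}\tag{4}$$

### 4.2 Equidistribution

*Proof of Lemma 2.* We use induction on the number of distinct speeds. By Weyl's criterion and approximation in $L^1$, it suffices to show that $\int ue^{i\psi}\to0$, where $u$ is continuous, $\psi=m\cdot\phi$, and $m\in\mathbb Z^r$ is nonzero.

Let $S$ be the greatest speed with some $m_j\ne0$, and put $V=\sum_jm_jV_j$. Then $V$ depends only on $x$ and on variables slower than $S$, and
$$V/S\to\alpha=\sum_{j:\,S_j=S}m_j\alpha_j\not\equiv0 .$$
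By Lemma 1, the partial derivatives of $V$ are $O(S)$. In $\mathcal DV$ they are multiplied by coefficients that are $o(S)$. Thus $\|\psi''\|=o(S^2)$, and for fixed $T$,
$$\psi(x+t/S)=\psi(x)+t\,\alpha(z(x))+o(1)$$
uniformly for $0\le t\le T$ and $x\le1-T/S$. Averaging the integral over these shifts gives
$$\Big|\int ue^{i\psi}\Big|\le\int|u(x)|\,\Big|\frac1T\int_0^Te^{it\alpha(z(x))}dt\Big|\,dx+o(1).$$
The integrand on the right is a continuous function of $x$ and the slower phases. By induction, its integral converges to the corresponding integral over $x$ and $\theta$. Since $\alpha\ne0$ almost everywhere, that limit tends to zero as $T\to\infty$. □

This lets us transfer bounds from the orbit to the whole torus.

**Lemma 7.** *If $G$ is tame and $G\circ z\sim0$, then $G=c+B$, where $c$ is a real sequence and $B$ is tame and bounded.*

*Proof.* Put $c=G(z(0))$ and $B=G-c$, so that $B\circ z$ is bounded. If $B\ne0$, Lemmas 1 and 2 give $\int(B\circ z)^2dx\asymp\|B\|^2$. □

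### 4.3 Adding a Neuron

To prove Lemma 3, we extend a tower one neuron at a time. The main estimate says that dependence on a fast phase cannot be hidden from the derivative. For a positive sequence $S$, let $\Pi_S$ average over all $\theta_j$ whose speed is not $o(S)$.

**Lemma 8.** *The operator $\Pi_S$ commutes with $\mathcal D$, and every tame $G$ satisfies $S\,\|G-\Pi_SG\|=O(\|\mathcal DG\|)$.*

*Proof.* If $\theta_j$ is averaged, then $\Pi_S(V_j\partial_{\theta_j}G)=0$, because $V_j$ does not depend on $\theta_j$. If $\theta_j$ is not averaged, then $V_j$ depends on no averaged variable. Hence $\Pi_S\mathcal D=\mathcal D\Pi_S$.

Suppose that $\Delta=G-\Pi_SG$ is nonzero, and let $\Delta/\lambda\to A_0\not\equiv0$ as in Lemma 1. Since $\Pi_SA_0=0$, the function $A_0$ depends on an averaged variable. Let $S^*$ be the greatest speed of a variable on which it depends, so that $S=O(S^*)$.

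Let $\Delta^*$ be the average of $\Delta$ over all variables faster than $S^*$. Then $\Delta^*/\lambda\to A_0$ together with its derivatives, and so
$$\frac{\mathcal D\Delta^*}{\lambda S^*}\to\sum_{j:\,S_j=S^*}\alpha_j\,\partial_{\theta_j}A_0 .$$
Expand in a Fourier series in the variables of speed $S^*$. Some coefficient $\hat A_m$ of $A_0$ with $m\ne0$ is a nonzero analytic function of $x$ and the slower variables. The corresponding coefficient of the limit is $i(\sum_j m_j\alpha_j)\hat A_m$. This is a product of nonzero analytic functions on a connected set, so the limit is nonzero.

Therefore $\lambda S^*=O(\|\mathcal D\Delta^*\|)$. By commutation, $\|\mathcal D\Delta^*\|\le\|\mathcal D\Delta\|\le2\|\mathcal DG\|$. □

To *refine* a tower, divide all its phases by a fixed positive integer $n$. The functions $\Gamma_j(x,n\theta)/n$ show that the result is a tower with the same speeds and levels. Refinement preserves each space $\langle\mathcal T_{\le t}\rangle$. Sequences that were tame over the tower remain so, and depend on the same variables.

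**Lemma 9.** *Let $\mathcal T$ have levels at most $t$, and let $G$ be tame and depend only on $x$ and variables of level below $t$. If $G\circ z\notin\langle\mathcal T\rangle$, we can add one phase of level $t$ so that $G\circ z$ lies in the span of the new tower. In either case, after refinement,*
$$G\circ z=m\cdot\phi+c+B\circ z.\tag{5}$$
*Here $m$ is a fixed integer vector, $c$ is a real sequence, and $B$ is tame, bounded, and depends only on $x$ and variables of level below $t$. If a phase was added, its coefficient in $m$ is nonzero.*

*Proof.* Suppose that $G\circ z\notin\langle\mathcal T\rangle$. Let $\mathcal G$ be the set of tame $G'$ that depend only on $x$ and variables of level below $t$, and satisfy $(G'-G)\circ z\in\langle\mathcal T\rangle$. Every $G'\in\mathcal G$ has $\|\mathcal DG'\|\to\infty$, since otherwise $G'\circ z\sim0$. Choose $G'\in\mathcal G$ to minimize
$$\#\{j:S_j=O(\|\mathcal DG'\|)\}+\#\{j:S_j=o(\|\mathcal DG'\|)\}.\tag{6}$$

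Put $S=\|\mathcal DG'\|$ and $\Gamma=\Pi_SG'$. By Lemma 8, $G'-\Gamma$ is bounded, so $\Gamma\in\mathcal G$. Also $\|\mathcal D\Gamma\|\le S$. Replacing $G'$ by $\Gamma$ can only shrink the two sets in (6), so by minimality it changes neither. Hence $\Gamma$ depends only on $x$ and variables of speed $o(\|\mathcal D\Gamma\|)$.

Add the phase $\Gamma\circ z$ at level $t$. If an existing speed has the same order as $\|\mathcal D\Gamma\|$, call that speed $S'$. Otherwise put $S'=\|\mathcal D\Gamma\|$. Give the new phase speed $S'$. By Lemma 1, $\mathcal D\Gamma/S'$ converges to a nonzero analytic function $\alpha$.

It remains to check independence. Suppose that $\alpha=\sum_jq_j\alpha_j$ with rational $q_j$, summed over existing phases of speed $S'$. These phases have level at most $t$, so $\Gamma-\sum_jq_j\Gamma_j\in\mathcal G$. Its image under $\mathcal D$ has norm $o(S')$, which lowers (6). This contradicts minimality, so the extension is a tower.

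Whether or not a phase was added, we now have $G\circ z\sim q\cdot\phi$ for some rational $q$. Apply Lemma 7 to $G-\sum_jq_j\Gamma_j$, which involves only levels below $t$, and refine to clear the denominators of $q$. This gives (5). An added phase has a nonzero coefficient because $G\circ z$ was outside the old span. □

*Proof of Lemma 3.* Start with the empty tower and process the cosine gates in order of layer. We maintain that each processed gate of layer $t$ is tame over $\mathcal T_{\le t}$.

The input to a gate of layer $t$ is obtained by boundedly many affine operations and products from $x$ and cosine gates of earlier layers. It is therefore tame over $\mathcal T_{\le t-1}$. Apply Lemma 9, which adds at most one phase of level $t$. By (4) and (5), the gate's output is tame over the new $\mathcal T_{\le t}$. When all cosine gates have been processed, the remaining gates are tame by closure under sums and products. □

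## 5 From a Tower to the Teacher

*Proof of Lemma 4.* Give $\Phi_{\ell,j}$ level $\ell$ and speed $R^\ell$. Definition 1 supplies the functions $\Gamma_{\ell,j}$. We have $V_{\ell,j}=R^\ell\alpha_{\ell,j}$, where $\alpha_{1,j}=(W_1)_{j1}$ and
$$\alpha_{\ell,j}=-\sum_i(W_\ell)_{ji}\,\alpha_{\ell-1,i}\sin\theta_{\ell-1,i}\qquad(\ell\ge2).$$
The $\alpha_{1,j}$ are rationally independent by genericity. For $\ell\ge2$ and rational $q\ne0$, put $v=W_\ell^\top q$. Then
$$\sum_jq_j\alpha_{\ell,j}=-\sum_iv_i\,\alpha_{\ell-1,i}\sin\theta_{\ell-1,i}.$$
Each $v_i\alpha_{\ell-1,i}$ is nonzero by induction and does not involve the variables of level $\ell-1$. So the sum is nonzero. □

**Adjoining the teacher.** Let $\mathcal T$ be any tower, with levels at most $K$. Apply Lemma 9 to the teacher's phases in order of layer, using level $K+\ell$ for layer $\ell$. Let $\eta_\ell$ be the possibly empty block of variables added at that level. Let $\hat z$ be the orbit of the final tower, and $\hat X$ the space in which it lies.

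Write each $\Phi_{\ell,j}$ in the form (5), and let $m_{\ell,j}$ be the part of its integer vector that belongs to $\eta_\ell$. The bounded term in (5) converges and involves only lower levels. Hence, uniformly,
$$e^{i\Phi_{\ell,j}}=H_{\ell,j}\circ\hat z+o(1),\qquad H_{\ell,j}=e^{im_{\ell,j}\cdot\eta_\ell}\,U_{\ell,j},\tag{7}$$
where $U_{\ell,j}$ is continuous, has modulus one, and depends only on $x$ and variables of level below $K+\ell$. Moreover, $F_{\ell,j}=C_{\ell,j}\circ\hat z$, where $C_{\ell,j}$ is tame and converges uniformly to $\operatorname{Re}H_{\ell,j}$.

If $\eta_\ell$ is nonempty, then some $m_{\ell,j}\ne0$, by the last sentence of Lemma 9. Also, the map $(H_{\ell,j})_j$ takes $\hat X$ onto the product of $D_\ell$ unit circles. Its image is closed by compactness, and dense by (7) and Lemmas 2 and 4.

Lemmas 5 and 6 both rest on the following statement.

**Lemma 10.** *Let $2\le\ell\le L$ and let $q\in\mathbb Q^{D_\ell}$ be nonzero. Suppose that $q\cdot\Phi_\ell\sim G\circ\hat z$, where $G$ is tame and does not depend on $\eta_{\ell-1}$. Then $\eta_1,\dots,\eta_{\ell-1}$ are empty, and all teacher phases in layers below $\ell$ lie in $\langle\mathcal T\rangle$.*

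*Proof.* The vector $v=W_\ell^\top q$ has no zero coordinate, and $q\cdot\Phi_\ell\sim R\,v\cdot F_{\ell-1}$. By Lemma 7, the function $R\sum_jv_jC_{\ell-1,j}-G$ has bounded oscillation on $\hat X$.

Translate $\eta_{\ell-1}$ by any $\tau$, which leaves $G$ unchanged. Subtracting, dividing by $R$ and taking the limit gives
$$\sum_jv_j\operatorname{Re}\big[H_{\ell-1,j}\,(e^{im_{\ell-1,j}\cdot\tau}-1)\big]=0\quad\text{on }\hat X .$$
The values $H_{\ell-1,j}$ range independently over the unit circle. So $e^{im_{\ell-1,j}\cdot\tau}=1$ for all $j$ and $\tau$. Every $m_{\ell-1,j}$ is therefore zero, and $\eta_{\ell-1}$ is empty.

It follows that $\Phi_{\ell-1,1}$ lies in the span of the phases of level at most $K+\ell-2$. If $\ell>2$, the functions $\Gamma_j$ of these phases do not depend on $\eta_{\ell-2}$. The hypothesis then holds for layer $\ell-1$, and induction shows that the earlier blocks are empty too. The final assertion follows from (5). □

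*Proof of Lemma 5.* Adjoin the teacher to $\mathcal T$ and put $m=\sum_jq_jm_{L,j}$.

Suppose that $m=0$. Then $q\cdot\Phi_L$ lies in the span of the phases of level at most $K+L-1$. If $L=1$, this span is $\langle\mathcal T\rangle$. If $L\ge2$, the functions $\Gamma_j$ of these phases do not depend on $\eta_{L-1}$, so Lemma 10 shows that the span is again $\langle\mathcal T\rangle$. Both cases contradict the hypothesis.

Thus $m\ne0$. By (7) and Lemma 2, the integral converges to an integral over $\hat X$ in which $\eta_L$ appears only through the factor $e^{im\cdot\eta_L}$. That integral is zero. □

*Proof of Lemma 6.* We first prove a claim: if $q\ne0$ is rational and $q\cdot\Phi_\ell\in\langle\mathcal T_{\le t}\rangle$, then $t\ge1$, and all teacher phases in layers below $\ell$ lie in $\langle\mathcal T_{\le t-1}\rangle$.

Put $v=W_\ell^\top q\ne0$. The oscillation of $v\cdot F_{\ell-1}$ is bounded away from zero. This is clear for $\ell=1$, and follows from Lemmas 2 and 4 otherwise. So $q\cdot\Phi_\ell\not\sim0$, and $t\ge1$. Every phase of $\mathcal T_{\le t}$ is tame over $\mathcal T_{\le t-1}$. For $\ell\ge2$, adjoining the teacher to $\mathcal T_{\le t-1}$ and applying Lemma 10 completes the claim.

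We may assume that $\mathcal Q\ne0$. By the claim, all teacher phases below layer $L$ lie in $\langle\mathcal T\rangle$. For $1\le\ell<L$, let $s_\ell$ be the least $t$ such that $\langle\mathcal T_{\le t}\rangle$ contains all phases of teacher layers $1,\dots,\ell$. Put $s_0=0$.

By the claim and the minimality of $s_{\ell-1}$, no combination $q\cdot\Phi_\ell$ with $q\neq0$ lies in $\langle\mathcal T_{\le s_{\ell-1}}\rangle$. For $\ell<L$, the $D_\ell$ phases of layer $\ell$ are therefore independent in $\langle\mathcal T_{\le s_\ell}\rangle/\langle\mathcal T_{\le s_{\ell-1}}\rangle$. This quotient is spanned by the phases of $\mathcal T$ with levels in $(s_{\ell-1},s_\ell]$, so
$$D_\ell\le\sum_{s_{\ell-1}<t\le s_\ell}E_t .$$
By induction, each greedy index $t_\ell$ exists and satisfies $t_\ell\le s_\ell$. In the same way, $\mathcal Q$ embeds in $\langle\mathcal T\rangle/\langle\mathcal T_{\le s_{L-1}}\rangle$, so
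$$\dim\mathcal Q\le\sum_{t>s_{L-1}}E_t\le\sum_{t>t_{L-1}}E_t .$$
Since also $\dim\mathcal Q\le D_L$, we get $\dim\mathcal Q\le k(D,E)$. □

This completes the proofs of Theorems 1 and 2.

## 6 Related Work

**Depth separation.** Eldan and Shamir [4], Daniely [2] and Venturi et al. [19] separate two hidden layers from one in high dimension. Telgarsky [17] obtains exponential separations between widely different depths for semi-algebraic gates by counting oscillations. These results are quantitative, while ours are not. In exchange, ours apply to every pair of consecutive depths and to almost every teacher, and they give the exact limiting error.

Corollary 1 resembles the average-case depth hierarchy for Boolean circuits of Rossman et al. [14]. It does not overcome the barriers of Vardi and Shamir [18], since our teacher's weights are not polynomially bounded in the student's size. An explicit bound on the required $R$ remains open.

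**Periodic activations and identifiability.** Deep sine networks are widely used to represent signals [16]. Siegel and Xu [15] prove lower bounds for shallow cosine networks with bounded output coefficients. Fefferman [5] shows that a generic $\tanh$ network is determined, up to symmetries, by the exact function it computes. In our limit, any nonvanishing advantage over chance already forces the student to have room for all of the teacher's lower layers.

**Analytic and dynamical tools.** Lemma 1 adapts a standard use of the ideal of coefficients, found in Denef and van den Dries [3] and in the treatment of Bautin ideals by Françoise and Yomdin [6]. Towers are related to Furstenberg's skew products [7] and to multiscale convergence in homogenization [1]. The splitting of a phase into bounded, rationally dependent and equidistributed parts parallels the factorization theorem of Green and Tao [8]. Classifying exact expressions by their number of nested transcendental operations goes back to Liouville (see [13]).

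## Bibliography

[1] G. Allaire and M. Briane. Multiscale convergence and reiterated homogenisation. *Proc. Roy. Soc. Edinburgh A*, 126:297–342, 1996.

[2] A. Daniely. Depth separation for neural networks. In *COLT*, 2017.

[3] J. Denef and L. van den Dries. $p$-adic and real subanalytic sets. *Ann. of Math.*, 128:79–138, 1988.

[4] R. Eldan and O. Shamir. The power of depth for feedforward neural networks. In *COLT*, 2016.

[5] C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 10:507–555, 1994.

[6] J.-P. Françoise and Y. Yomdin. Bernstein inequalities and applications to analytic geometry and differential equations. *J. Funct. Anal.*, 146:185–205, 1997.

[7] H. Furstenberg. Strict ergodicity and transformation of the torus. *Amer. J. Math.*, 83:573–601, 1961.

[8] B. Green and T. Tao. The quantitative behaviour of polynomial orbits on nilmanifolds. *Ann. of Math.*, 175:465–540, 2012.

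[9] R. C. Gunning and H. Rossi. *Analytic Functions of Several Complex Variables*. Prentice-Hall, 1965.

[10] Z. Lu et al. How to scale up kernel methods to be as good as deep neural nets. arXiv:1411.4000, 2014.

[11] J. Moeller, V. Srikumar, S. Swaminathan, S. Venkatasubramanian, and D. Webb. Continuous kernel learning. In *ECML PKDD*, 2016.

[12] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

[13] J. F. Ritt. *Integration in Finite Terms*. Columbia University Press, 1948.

[14] B. Rossman, R. A. Servedio, and L.-Y. Tan. An average-case depth hierarchy theorem for Boolean circuits. In *FOCS*, 2015.

[15] J. W. Siegel and J. Xu. High-order approximation rates for shallow neural networks with cosine and ReLU$^k$ activation functions. arXiv:2012.07205, 2020.

[16] V. Sitzmann, J. Martel, A. Bergman, D. Lindell, and G. Wetzstein. Implicit neural representations with periodic activation functions. In *NeurIPS*, 2020.

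[17] M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

[18] G. Vardi and O. Shamir. Neural networks with small weights and depth-separation barriers. In *NeurIPS*, 2020.

[19] L. Venturi, S. Jelassi, T. Ozuch, and J. Bruna. Depth separation beyond radial functions. *JMLR*, 23, 2022.

[20] D. Yarotsky. Elementary superexpressive activations. In *ICML*, 2021.

[21] D. Yarotsky. Structure of universal formulas. In *NeurIPS*, 2023. arXiv:2311.03910.

[22] J. Zhuang, I. W. Tsang, and S. Hoi. Two-layer multiple kernel learning. In *AISTATS*, 2011.
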